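# Differentiable approximation on the whole space by locally finite neural networks and the growth of their size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniform approximation of a function and its derivatives on $\mathbb R^d$, $d\ge2$, by networks with one hidden layer of countably many unscaled units. First we prove a theorem of Carleman type. Locally finite networks with activation function $g\in C^m(\mathbb R)$ approximate every $C^m$-function, within every positive continuous error bound, if and only if $g$ is nonzero and vanishes on arbitrarily long intervals. Then we determine how many units are needed. Let $g(t)=t_+^k$, $k>m$, and let $w>0$ be such that $w(t)/\sqrt t$ is nondecreasing and $w(t)/t$ is nonincreasing. Networks with $O(e^{w(r)})$ units active on the ball of radius $r$ approximate all functions with uniformly continuous derivatives of orders $0,\dots,m$ if and only if
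$$\lim_{r\to\infty}\int_r^{\exp w(r)}\frac{w(t)}{t^2}\,dt=\infty .$$
Thus the growth $\exp(r/\log r)$ suffices, while $\exp(r/\log^{1+\delta}r)$, $\delta>0$, fails for a bounded smooth target, whatever the coefficients are. The same criterion holds for the unscaled logistic function when the sizes of the coefficients are counted as well.

*Keywords:* Uniform approximation; Differentiable approximation; Carleman approximation; Radon transform; Logarithmic integral; Neural network

## 1. Introduction

The basic theorems on three-layered neural networks concern compact sets. Continuous functions were treated in [4,6], and derivatives in [11]. With differential equations on $\mathbb R^d$ in view, Ito [13] carried the theory to the whole space. He considered finite sums
$$G(x)=\sum_i a_i\,g(\omega_i\cdot x-t_i),\qquad a_i,t_i\in\mathbb R,\quad \omega_i\in \mathbf S^{d-1},\tag{1.1}$$
in which the activation function $g$ is shifted and rotated but not scaled. Using the inverse Radon transform, he showed for a wide class of $g$ that these sums approximate $f$ and its derivatives uniformly on $\mathbb R^d$. The target $f$ must vanish at infinity with its derivatives, or else be known to be approximable near infinity.

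For finite sums, some such restriction is unavoidable. No finite sum of sigmoid or rectified linear units approximates the sine of a coordinate on $\mathbb R^d$. Accordingly, later work has kept a restriction on the target at infinity [18], or has weakened the norm by a weight [7,17].

In this paper we keep the uniform norm and drop the restriction at infinity. In exchange, we let (1.1) be a *locally finite* series: on each ball, all but finitely many units are silent. Such a network still processes each input in finitely many operations. It may be viewed as a finite network which is enlarged as its domain grows, by units that do not act on the region already learned. Two questions arise. Can these networks approximate every function? How fast must they grow? We assume $d\ge 2$ throughout.

Theorem 4.1 answers the first question. For $g\in C^m(\mathbb R)$, every $f\in C^m(\mathbb R^d)$ can be approximated with its derivatives up to order $m$, within any positive continuous function $\varepsilon(x)$, exactly when $g\ne0$ and $g$ vanishes on arbitrarily long intervals. No growth condition on $f$ and no scaling of $g$ is needed. This is an analogue for networks of Carleman's theorem on entire functions [2].

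Our main result, Theorem 4.2, answers the second question for $g(t)=t_+^k=\max(t,0)^k$, $k>m$, and for targets whose derivatives of orders $0,\dots,m$ are uniformly continuous. Let $N_G(r)$ be the number of units active on the ball of radius $r$. Let $w$ be a positive function with $w(t)/\sqrt t$ nondecreasing and $w(t)/t$ nonincreasing. Then all these targets can be approximated uniformly, with derivatives, by networks with $N_G(r)=O(e^{w(r)})$ if and only if
$$\lim_{r\to\infty}\int_r^{\exp w(r)}\frac{w(t)}{t^2}\,dt=\infty .\tag{1.2}$$
The criterion does not depend on $d$, $k$ or $m$, and its necessity is proved without any bound on the coefficients $a_i$. Theorem 4.3 gives the same criterion for a class of unscaled sigmoid functions which includes the logistic function. There the series are absolutely convergent rather than locally finite, and each unit is counted with the weight $1+|a_i|$.

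The threshold is almost exponential. By contrast, a bounded uniformly continuous function can be approximated to a fixed accuracy on any one ball of radius $r$ with polynomially many units (see, e.g., [15]). With two hidden layers, $O(r^d)$ active units suffice for all balls at once (Section 5).

Section 2 contains the definitions and two lemmas in one variable. In Section 3 we combine them with the Radon transform. The theorems are stated and deduced in Section 4.

## 2. Constructions in one variable

We write $B_r$ for the closed ball of radius $r$ about the origin, $\mathrm i=\sqrt{-1}$, and
$$\|f\|_{m,\Omega}=\sup\{|\partial^\alpha f(x)|;\ x\in\Omega,\ |\alpha|\le m\},\qquad \|f\|_m=\|f\|_{m,\mathbb R^d}.$$
The space $U^m$ consists of the $f\in C^m(\mathbb R^d)$ for which all $\partial^\alpha f$, $|\alpha|\le m$, are uniformly continuous. Such an $f$ need not be bounded. The space $C_b^\infty$ consists of the smooth functions that are bounded together with each derivative. The *spectrum* of a function is the support of its Fourier transform.

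**Definition 2.1.** A *network* is a finite or countable series (1.1) with $a_i\neq 0$ which converges absolutely and locally uniformly. Its terms are its *units*. It is *locally finite* if, on each ball, all but finitely many units vanish identically. We set
$$N_G(r)=\#\{i;\ t_i<r\},\qquad S_G(r)=\sum_{t_i<r}(1+|a_i|).$$

For $g(t)=t_+^k$, $N_G(r)$ is the number of units that do not vanish identically on $B_r$. Each of them is nonzero at one of the $2d$ points $\pm\sqrt d\,r e_j$, where the $e_j$ are the coordinate vectors. Hence $N_G$ also measures how many units a single input can activate.

**Definition 2.2.** A *gauge* is a positive function $w$ on $(0,\infty)$ such that $w(t)/\sqrt t$ is nondecreasing and $w(t)/t$ is nonincreasing. We put $w(0)=0$ and
$$I(a,b)=\int_a^b\frac{w(t)}{t^2}\,dt .$$

A gauge is continuous and strictly increasing. It satisfies $w(bt)\le bw(t)$ for $b\ge1$, and $\log t=o(w(t))$ as $t\to\infty$. A function having the two monotonicity properties for large $t$ becomes a gauge when it is made linear on an initial interval.

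**Lemma 2.3.** *Let $w$ be a gauge and $c>0$.*

(i) *As $r\to\infty$, the ratio $I(r,e^{cw(r)})/I(r,e^{w(r)})$ lies between $\min(c,1)-o(1)$ and $\max(c,1)+o(1)$. In particular, $w$ satisfies (1.2) if and only if $cw$ does.*

(ii) *If (1.2) fails, then $w(t)=o(t)$.*

**Proof.** The function $y\mapsto I(r,e^y)$ is increasing and concave, and it vanishes at $y=\log r=o(w(r))$. This gives (i). If $w(t)/t\ge c>0$ for all $t$, then $I(r,e^{w(r)})\ge c(w(r)-\log r)\to\infty$. This gives (ii). $\square$

**Example 2.4.** Let $a\ge0$. The gauges which for large $t$ equal
$$\frac{t}{(\log t)^a}\qquad\text{or}\qquad\frac{t}{\log t\,(\log\log t)^a}$$
satisfy (1.2) if and only if $a\le1$. Condition (1.2) implies $I(1,\infty)=\infty$. The converse fails for a gauge which is proportional alternately to $t$ and to $\sqrt t$ on sufficiently long intervals.

The next lemma is a quantitative form of weighted polynomial approximation in the sense of Bernstein (see [14]). The propagation argument in its proof is due to Bang [1].

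**Lemma 2.5.** *Let the gauge $w$ satisfy (1.2). There are polynomials $P_n$ of degree less than $n$, with $P_0=0$, and numbers $\delta_n$ such that*
$$|e^{\mathrm iu}-P_n(u)|\le\delta_ne^{2w(|u|)}\quad(u\in\mathbb R),\qquad \delta_n=O(n^{-M})\ \text{ for every }M .$$

**Proof.** Let $\mu$ be a complex measure with $\int e^{2w(|u|)}d|\mu|\le1$ which annihilates the polynomials of degree less than $n$. Put $F(s)=\int e^{\mathrm isu}d\mu(u)$. By the Hahn–Banach theorem it suffices to show that $|F(1)|\le n^{-M}$ for all such $\mu$, once $n$ is large.

Define $\tau_j$ by $w(\tau_j)=j$, and put $M_0=1$, $M_j=\tau_1\cdots\tau_j$. For $u>0$,
$$\frac{u^j}{M_j}\le\prod_{\tau_l\le u}\frac u{\tau_l}=\exp\int_0^u\frac{\lfloor w(t)\rfloor}{t}\,dt\le e^{2w(u)},$$
because $w(t)\le w(u)\sqrt{t/u}$ for $t\le u$. Hence $|F^{(j)}|\le M_j$ on $\mathbb R$.

Say that a point $s$ has *level* $p$ if $|F^{(j)}(s)|\le e^{j-p}M_j$ for all $j\geq 0$. This is automatic for $j\ge p$, so the point $0$ has level $n$. Suppose that $s$ has level $p\ge1$ and $|h|\le1/(e\tau_p)$. For $j<p$, Taylor's formula with remainder of order $p-j$ gives
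$$|F^{(j)}(s+h)|\le\sum_{l=0}^{p-j}e^{j+l-p}M_{j+l}\frac{|h|^l}{l!}\le e^{j-p}M_j\exp(e\tau_p|h|)\le e^{j-p+1}M_j .$$
So $s+h$ has level $p-1$. It follows that
$$\sum_{p=K+1}^n\frac1{\tau_p}\ge e\quad\text{implies}\quad|F(1)|\le e^{-K}.\tag{2.1}$$

Take $K=\lceil M\log n\rceil$. For large $n$ we have $\tau_n\ge n\tau_1\ge\exp(w(\tau_K)/(2M))$. Thus $I(\tau_K,\tau_n)\to\infty$ by (1.2) and Lemma 2.3. On the other hand, $w\le\lfloor w\rfloor+1$ gives
$$I(\tau_K,\tau_n)\le\frac{K+1}{\tau_K}+\sum_{p=K+1}^n\frac1{\tau_p}\le\frac2{\tau_1}+\sum_{p=K+1}^n\frac1{\tau_p}.$$
Hence (2.1) applies for large $n$. $\square$

To handle arbitrarily large coefficients, we shall recover an exponential sum from its values far away, with a loss that is only polynomial in the number of terms. The device of multiplying factors that vanish at one point of the circle and barely exceed $1$ elsewhere is that of Halász in Turán's power sum method (see [16, Chapter 5]).

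**Lemma 2.6.** *Let $F(\eta)=\sum_{i=1}^nc_ie^{\mathrm iy_i\eta}$ with real $y_i$. Let $\eta_0\ge0$ and let $l\ge0$ be an integer. If $|F(\eta)|\le A(1+\eta)^l$ for $\eta\ge\eta_0$, then*
$$|F(\eta)|\le C_l\,A\,n^{2l+4}(1+\eta_0+|\eta|)^l\qquad\text{for all }\eta\in\mathbb R .$$

**Proof.** Put $Q(z)=(1-z)/(1-(1-1/n)z)$. On the unit circle,
$$|Q|\le\Big(1-\frac1{2n}\Big)^{-1}\le2^{1/n},\qquad|Q^{(p)}|\le p!\,n^p\quad(p\ge1).$$
Fix $\eta$, and put $T=1+\eta_0+|\eta|$ and $z_i=e^{\mathrm iTy_i}$. The function
$$\prod_{i=1}^nQ(z/z_i)=1+\sum_{j\ge1}q_jz^j$$
is analytic on the closed unit disc and vanishes at each $z_i$. Therefore
$$F(\eta)=-\sum_{j\ge1}q_jF(\eta+jT).$$
By Leibniz's rule the $p$th derivative of the product is at most $C_pn^{2p}$ on the circle, so $|q_j|\le C_p'n^{2p}j^{-p}$. Take $p=l+2$, and use $\eta+jT\ge\eta_0$ and $1+\eta+jT\le2jT$. $\square$

**Definition 2.7.** A function $g\in C^m(\mathbb R)$ is a *regular sigmoid function of order $m$* if $g(-\infty)=0$, $g(t)+g(-t)=1$, $g^{(m)}$ is Lipschitz, and for some $C,c_0>0$
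$$|g^{(j)}(t)|\le Ce^{-c_0|t|}\quad\text{almost everywhere},\qquad1\le j\le m+1 .$$
We then write $\kappa(s)=\int g'(t)\cos st\,dt$.

**Example 2.8.** The logistic function $(1+e^{-t})^{-1}$ and the normal distribution function are regular of every order. For them $\kappa(s)$ equals $\pi s/\sinh\pi s$ and $e^{-s^2/2}$ respectively, so it has no real zero. For $b>0$, the spline
$$g_b(t)=\frac1{k!\,b^k}\sum_{j=0}^k(-1)^j\binom kj\big(t+(\tfrac k2-j)b\big)_+^k\tag{2.2}$$
is regular of order $k-1$, since $g_b'$ is the $k$-fold convolution of the uniform density on $[-b/2,b/2]$. Here $\kappa(s)=\operatorname{sinc}^k(bs/2)$, where $\operatorname{sinc}v=(\sin v)/v$.

## 3. Estimates by means of the Radon transform

The Radon transform $\check\varphi(t,\omega)$ is the integral of $\varphi$ over the hyperplane $\omega\cdot x=t$. We shall use two support theorems.

* (Titchmarsh; see [10, Theorem 4.3.3].) For nonzero distributions $T_1,T_2$ on $\mathbb R$ with compact supports, $\max\operatorname{supp}(T_1*T_2)=\max\operatorname{supp}T_1+\max\operatorname{supp}T_2$.
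* (Helgason [8, Chapter I].) If $\varphi\in C_c^\infty(\mathbb R^d)$ and $\check\varphi(t,\omega)=0$ whenever $|t|>a$, then $\operatorname{supp}\varphi\subset B_a$.

**Lemma 3.1.** *Let $g\in C^m(\mathbb R)$ be nonzero and vanish on arbitrarily long intervals. Let $0\le a<b$ and $u\in C^m(\mathbb R^d)$. Then $u$ can be approximated in $\|\cdot\|_{m,B_b}$ by finite networks. If $u$ vanishes near $B_a$, all their units can be chosen to vanish on $B_a$.*

**Proof.** Shifting or reflecting $g$ does not change the family of units. So we may suppose that $g=0$ on $[-2b-1,0]$ and that $0\in\operatorname{supp}g$. Choose $g_0\in C_c^m(\mathbb R)$ which vanishes on $(-\infty,0]$ and equals $g$ on $[0,2b+2]$. For $t\ge-b-1$, the function $g_0(\omega\cdot x-t)$ agrees on $B_b$ with $g(\omega\cdot x-t)$ or with $0$. For $t\ge a$ it vanishes on $B_a$.

A functional bounded with respect to $\|\cdot\|_{m,B_b}$ is a distribution $T$ of order at most $m$ supported in $B_b$. Let $T_\omega$ be its image under $x\mapsto\omega\cdot x$. Suppose that $T$ annihilates $g_0(\omega\cdot x-t)$ for all $\omega$ and all $t\ge a'$. Then the convolution of $T_\omega$ with $g_0(-\,\cdot)$ vanishes on $[a',\infty)$. By Titchmarsh's theorem, $\operatorname{supp}T_\omega\subset(-\infty,a']$ for all $\omega$.

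For $a'=-b-1$ this gives $T_\omega=0$ for all $\omega$, so $T=0$. For $a'=a$, Helgason's theorem applied to mollifications of $T$ gives $\operatorname{supp}T\subset B_a$, so $T(u)=0$ if $u$ vanishes near $B_a$. The Hahn–Banach theorem yields both assertions. $\square$

The usual inversion formula does not apply to functions without decay. The following proposition replaces it. The idea is to split the target into pieces which vanish to higher and higher order at the origin. In the Fourier integral of such a piece, a polynomial may be subtracted from the exponential at no cost.

**Proposition 3.2.** *Let the gauge $w$ satisfy (1.2). Let $g$ be a regular sigmoid function whose $\kappa$ has no zero on $[0,\lambda+1]$. Let $f$ be a real continuous function with spectrum in $B_\lambda$ and $|f(x)|\le C(1+|x|)$. For every sufficiently small $c>0$ there are a constant $a_0$ and a measurable function $h$ such that*
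$$f(x)=a_0+\int_{\mathbf S^{d-1}}\int_0^\infty h(t,\omega)\,g(\omega\cdot x-t)\,dt\,d\omega,\qquad|h(t,\omega)|\le C'e^{cw(t)} .\tag{3.1}$$

**Proof.** Let $c$ be so small that $cw(t)\le c_0t/2$ for $t\ge1$. Then all the integrals below converge absolutely.

The function $\kappa$ is even and real analytic, so $\kappa(|\xi|)$ is smooth on $\mathbb R^d$. Choose a rapidly decreasing smooth function $K$ with $\int K(x)e^{-\mathrm i\xi\cdot x}dx=\kappa(|\xi|)$ on $B_{\lambda+1}$. Since $\kappa$ has no zero there, $f=K*u$, where $u$ has spectrum in $B_\lambda$ and at most linear growth.

Fix a rapidly decreasing function $\theta$ with spectrum in $B_1$, $0\le\theta\le1$ and $\theta(0)=1$. Put
$$\Phi_n(x)=1-(1-\theta(x/n))^n,\qquad u_0=u\Phi_1,\qquad u_n=u(\Phi_{n+1}-\Phi_n)\quad(n\ge1).$$
Then $\Phi_n$ has spectrum in $B_1$, $0\le\Phi_n\le\min(1,n\theta(x/n))$, and $\Phi_n\to1$ pointwise. Hence $f=\sum_nK*u_n$ pointwise. Moreover,
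$$u_n(x)=\int_{B_{\lambda+1}}F_n(\xi)e^{\mathrm i\xi\cdot x}d\xi,\qquad|F_n|\le\|u_n\|_{L^1}\le C(n+1)^{d+2}.$$
Since $1-\Phi_n(x)=O(|x|^{2n})$ at the origin, $F_n$ annihilates the polynomials of degree at most $n$ when $n\ge1$.

Apply Lemma 2.5 to the gauge $cw/(2\lambda+2)$, and put $E_n(v)=e^{\mathrm iv}-P_n(v)$. Then
$$|E_n(st)|\le\delta_ne^{cw(|t|)}\qquad(0\le s\le\lambda+1,\ t\in\mathbb R).\tag{3.2}$$
For $\xi=s\omega$ with $0<s\le\lambda+1$, and $v=\omega\cdot x$, define
$$V_n(\xi,x)=\mathrm is\int_0^\infty\Big\{E_n(st)\big[g(v-t)-g(-t)\big]-E_n(-st)\big[g(-v-t)-g(-t)\big]\Big\}dt .$$
This vanishes at $v=0$. Since $g'$ is even, its derivative in $v$ is $\mathrm is\int_{\mathbb R}E_n(sv-st)g'(t)\,dt$. With $\tilde P_n$ a primitive of $P_n$, we obtain
$$V_n(\xi,x)=\kappa(|\xi|)(e^{\mathrm i\xi\cdot x}-1)-\mathrm i\int_{\mathbb R}\big[\tilde P_n(\xi\cdot x-|\xi|t)-\tilde P_n(-|\xi|t)\big]g'(t)\,dt .$$
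The odd moments of $g'$ vanish, so only even powers of $|\xi|$ occur in the last integral. That integral is therefore a polynomial in $\xi$ of degree at most $n$, and it is zero for $n=0$. Consequently
$$(K*u_n)(x)-(K*u_n)(0)=\int F_n(\xi)V_n(\xi,x)\,d\xi .$$
Sum over $n$, pass to polar coordinates, and replace $\omega$ by $-\omega$ in the second term of $V_n$. This gives the representation (3.1) with
$$h(t,\omega)=\operatorname{Re}\sum_{n\ge0}\int_0^{\lambda+1}\mathrm is^d\big[F_n(s\omega)E_n(st)-F_n(-s\omega)E_n(-st)\big]ds .$$
The bound on $h$, and the interchange of sums and integrals, follow from (3.2) and $\sum(n+1)^{d+2}\delta_n<\infty$. $\square$

We now discretize (3.1). As in [13, Theorem 4.3], uniformity at infinity comes from the small measure of a narrow belt on the sphere.

**Proposition 3.3.** *Under the hypotheses of Proposition 3.2, let $g$ be of order $m$ and let $\varepsilon>0$. There is a network $G$ with $S_G(r)=O(e^{w(r)})$ and $\|f-G\|_m<\varepsilon$. Its termwise derivatives up to order $m$ converge absolutely and locally uniformly.*

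**Proof.** Take (3.1) with $c\le1/(8d)$. The constant equals $a_0g(e_1\cdot x)+a_0g(-e_1\cdot x)$. On the slab $[j,j+1)\times\mathbf S^{d-1}$ we have $|h|\le H_j=C'e^{cw(j+1)}$, and we may suppose $H_j\geq1$. For $0<\eta\le1$, divide the slab into $O(\eta^{-d})$ cells $\Delta$ of diameter at most $\eta$. Choose a point $(t_\Delta,\omega_\Delta)$ in each cell, and replace the integral over $\Delta$ by the unit $(\int_\Delta h)\,g(\omega_\Delta\cdot x-t_\Delta)$.

For $(t,\omega)\in\Delta$ and $|\alpha|=l\le m$,
$$\big|\omega^\alpha g^{(l)}(\omega\cdot x-t)-\omega_\Delta^\alpha g^{(l)}(\omega_\Delta\cdot x-t_\Delta)\big|\le C\eta+\int_{|v-(\omega\cdot x-t)|\le\eta(1+|x|)}|g^{(l+1)}(v)|\,dv .$$
For fixed $x$ and $v$, the points $(t,\omega)$ of the slab which satisfy the condition under the integral form a set of measure at most $C\sqrt\eta$. Indeed, if $|x|\le1$, then for each $\omega$ the variable $t$ lies in an interval of length $4\eta$. If $|x|>1$, then for each $t$ the number $\omega\cdot x/|x|$ lies in such an interval. Since $g^{(l+1)}$ is integrable, the slab contributes an error of at most $CH_j\sqrt\eta$ in $\|\cdot\|_m$.

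On the $j$th slab take $\sqrt\eta=\varepsilon'(j+1)^{-2}H_j^{-1}$. For small $\varepsilon'$ the total error is less than $\varepsilon$. The coefficients of the $j$th slab have absolute sum $O(H_j)$, which gives the convergence. Finally, for $r\ge1$,
$$S_G(r)\le C\sum_{0\le j<r}\big((j+1)^2H_j\big)^{2d}\le Cr^{4d+1}e^{w(r)/2}=O(e^{w(r)}).\qquad\square$$

We turn to lower bounds, which will be proved in the plane. There we write $z=(x,y)$ and $\omega=(\omega',\omega'')$. A bounded network may have enormous coefficients which nearly cancel. The next lemma shows that smooth averages of the coefficients are nevertheless only polynomially large.

**Lemma 3.4.** *Let $k\ge1$, $R\ge1$, and let $G(z)=\sum a_i(\omega_i\cdot z-t_i)_+^k$ be a network in the plane with at most $n$ units. Let $\Psi\in C^{k+4}(\mathbb R\times\mathbf S^1)$ vanish for $|t|>R$ and satisfy $\Psi(-t,-\omega)=(-1)^{k+1}\Psi(t,\omega)$. Then*
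$$\Big|\sum_ia_i\Psi(t_i,\omega_i)\Big|\le C(nR)^C\,\|\Psi\|_{C^{k+4}}\,\|G\|_{0,B_{8R}},$$
*where $C$ depends only on $k$.*

**Proof.** By a dilation and a normalization we may suppose that $R=1$ and $|G|\le1$ on $B_8$. By an even partition of unity on $\mathbf S^1$ and symmetry between the coordinates, we may suppose that $|\omega'|\le2|\omega''|$ on the support of $\Psi$.

Let $L_i$ be the line $\omega_i\cdot z=t_i$, and put $\delta=1/(10n)$. Choose $x_0\in[0,1]$, $y_+\in[5,6]$ and $y_-\in[-6,-5]$ uniformly at random. A given line meets the square of half-side $\delta$ centred at $(x_0,y_+)$ with probability at most $4\delta$, and likewise for $y_-$. So we can fix a choice for which both squares miss all the lines.

Let $J$ be the set of $i$ such that $L_i$ meets the rectangle $|x-x_0|\le\delta$, $y_-\le y\le y_+$. For $i\in J$ the line has the form $y=y_i+b_i(x-x_0)$, and it stays between the two squares for $|x-x_0|\le\delta$. Every line with $\Psi(t_i,\omega_i)\ne0$ is among these, because its height at $x_0$ has modulus at most $\sqrt5+2<5$. For fixed $x$ with $|x-x_0|\le\delta$ we have, on the interval $(y_-,y_+)$,
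$$\partial_y^{k+1}G(x,\cdot)=\sum_{i\in J}c_i\,\boldsymbol\delta_{y_i+b_i(x-x_0)},\qquad c_i=\frac{k!\,a_i(\omega_i'')^{k+1}}{|\omega_i''|},$$
where $\boldsymbol\delta$ denotes a point mass. Test this identity against $e^{\mathrm i\eta y}$ times a cut-off function which equals $1$ on $[y_-+\delta,y_+-\delta]$. For
$$F(\eta,\zeta)=\sum_{i\in J}c_ie^{\mathrm i(\eta y_i+\zeta b_i)}$$
we find that $|F(\eta,\zeta)|\le C(n+|\eta|)^{k+1}$ whenever $|\zeta|\le\delta|\eta|$. Lemma 2.6, applied for each fixed $\zeta$ with $\eta_0=10n|\zeta|$, now gives
$$|F(\eta,\zeta)|\le Cn^C(1+|\eta|+|\zeta|)^{k+1}\qquad\text{on }\mathbb R^2.\tag{3.3}$$

The function $\tilde\Psi=|\omega''|\Psi/(k!(\omega'')^{k+1})$ is even, so it depends only on the line. In the coordinates $(y,b)$, the height at $x_0$ and the slope, it is supported in $[-5,5]\times[-2,2]$. Its Fourier transform is at most $C\|\Psi\|_{C^{k+4}}(1+|\eta|+|\zeta|)^{-k-4}$ in modulus. Since
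$$\sum_i a_i\Psi(t_i,\omega_i)=\sum_{i\in J}c_i\tilde\Psi(y_i,b_i),$$
Fourier inversion and (3.3) finish the proof. $\square$

The difficult targets consist of long striped patches pointing at the origin.

**Definition 3.5.** For each $\rho=16^j$, $j\ge1$, rotate the rectangle $[\rho,2\rho]\times[-\rho^{1/4},\rho^{1/4}]$ about the origin through the angles $\pi\nu/\sqrt\rho$, $\nu=0,1,\dots,\sqrt\rho-1$. All the rectangles so obtained are at mutual distance at least $4$. For each of them choose a cut-off function with values in $[0,1]$, equal to $1$ on it and supported within distance $1$ of it. We take the bounds on the derivatives independent of the rectangle. For $\lambda>0$, multiply each cut-off function by $\cos\lambda y$, where $y$ is the transversal coordinate of its rectangle, and let $f_\lambda$ be the sum. On $\mathbb R^d$, we let $f_\lambda$ depend on the first two coordinates only.

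Clearly $f_\lambda\in C_b^\infty$ and $|f_\lambda|\le1$.

**Proposition 3.6.** *Let $G$ be a network on $\mathbb R^d$, and let $N\ge2$ be a finite nondecreasing function on $[1,\infty)$. Assume one of the following.*

(a) *The activation function is $t_+^k$, $k\geq1$, and $N_G\le N$.*

(b) *The activation function is a regular sigmoid function, $S_G\le N$ and $\log N(r)=o(r)$. In this case put $k=0$.*

*There is a constant $c_k>0$, depending only on $k$, such that $\|f_\lambda-G\|_0\le\frac13$ implies*
$$\liminf_{r\to\infty}J(r)\ge c_k\lambda,\qquad\text{where}\quad J(r)=\int_r^{(rN(r))^5}\frac{\log N(t)}{t^2}\,dt .\tag{3.4}$$

**Proof.** Restrict $G$ to the plane of the first two coordinates. Units which become constant may be set aside, since the test function below has integral zero. In case (a), the remaining units can be renormalized to form a bounded planar network whose counting function is still at most $N$. In case (b), they have the form $a_ig(b_i\omega_i\cdot z-t_i)$ with $\omega_i\in\mathbf S^1$ and $0<b_i\le1$.

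Suppose that (3.4) fails, with $c_k$ to be fixed below. Let $r\to\infty$ through values with $J(r)<c_k\lambda$. We construct a test function that sees $f_\lambda$ but hardly sees $G$. Exponents $C$ depend only on $k$. Factors depending on $\lambda$ or $G$ will be absorbed into powers of the large parameter $\rho$.

*Step 1: choice of a rectangle.* Let $\rho$ be the least power of $16$ with $\rho\ge(rN(r))^4$. For a given $i$, at most one of the $\sqrt\rho$ axis directions $e$ of Definition 3.5 satisfies $|\omega_i\cdot e|<r/\rho$. As $\sqrt\rho>N(r)$, some direction satisfies this for no $i$ with $t_i<r$. Rotate the coordinates to make it the direction of the $x$-axis. Then $f_\lambda=\cos\lambda y$ on $[\rho,2\rho]\times[-r,r]$, and
$$\rho|\omega_i'|\ge r\quad\text{whenever }t_i<r.\tag{3.5}$$
Put $D(t,\omega)=(t^2+\rho^2\omega'^2)^{1/2}$. By (3.5), $D(t_i,\omega_i)\ge r$ for all $i$.

*Step 2: the test function.* Let $\mathcal R$ be the set of numbers $R=2^qr<8\rho$, $q=0,1,\dots$. With a constant $B\ge1$ depending only on $k$, to be chosen in Step 4, set
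$$p_R=\lceil B\log(\rho N(16R))\rceil,\qquad\Gamma(u)=\prod_{R\in\mathcal R}\operatorname{sinc}^{2p_R}\Big(\frac{100u}R\Big),\qquad\sigma=200\sum_{R\in\mathcal R}\frac{p_R}R .$$
Products of this kind go back to Ingham [12]. We have $0\le\Gamma\le1$ and $\Gamma(u)=\int\gamma(v)e^{\mathrm iuv}dv$, where $\gamma$ is a probability density on $[-\sigma,\sigma]$. Also
$$\Gamma(u)\le e^{-2p_R}R^2/u^2\qquad(|u|\ge R/24,\ R\in\mathcal R).\tag{3.6}$$
By monotonicity, $t^{-1}\log N(t)\le2\int_t^{2t}s^{-2}\log N(s)\,ds$. Using this for $t=r$ and for $t=16R$, we get
$$\sigma\le CB\Big(J(r)+\frac{\log r}{r}\Big).$$
We fix $c_k$ so small that, for our large values of $r$,
$$\sigma\le\frac\lambda{4(k+1)}.\tag{3.7}$$

The probability density $\beta(x)=\lambda\gamma(\lambda(x-\frac32))$ is supported in $[1,2]$. Fix a smooth $\chi$ with $0\le\chi\le1$, $\chi=1$ on $[-1,1]$ and support in $[-2,2]$. Define
$$\varphi_0(x,y)=\beta(x/\rho)\,\Gamma(y)\,e^{\mathrm i\lambda y},\qquad\varphi=\chi(y/\rho)\varphi_0,\qquad\psi=\partial_y^{k+1}\varphi .$$
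For fixed $l$ and large $r$ we have $\int|u|^l\Gamma(u)\,du\le 4r^{l+1}$ and $|\Gamma^{(l)}|\le\lambda^l$. Also, $\varphi$ is supported in $B_{3\rho}$. Hence the $C^{2k+8}$-norms of $\beta$, $\varphi$ and $\check\varphi$ are at most $\rho^C$, with $C$ independent of $B$. Moreover $D<4\rho$ on the support of $\check\varphi$.

*Step 3: the Radon transform is small.* We claim that
$$|\check\varphi(t,\omega)|\le\rho^Ce^{-2p_R}\qquad\text{if }R\in\mathcal R\text{ and }D(t,\omega)\ge R/2 .\tag{3.8}$$
By continuity it suffices to consider lines $y=a+bx$. For such a line $|a|\ge|t|$ and $|b|\ge|\omega'|$, so $\max(|a|,\rho|b|)\ge R/3$. The integral of $\varphi_0$ over the line is $\rho\sqrt{1+b^2}$ times
$$\int\beta(x)\Gamma(a+b\rho x)e^{\mathrm i\lambda(a+b\rho x)}dx=\int\gamma(v)\,e^{\mathrm i(\lambda+v)(a+3b\rho/2)}\,\Gamma\Big(\frac{\lambda+v}\lambda\,b\rho\Big)dv .$$

If $\rho|b|\ge R/12$, the argument of $\Gamma$ on the right has modulus at least $\rho|b|/2\ge R/24$. By (3.6) and $R<8\rho$, the line integral is then at most
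$$\rho(1+|b|)\,e^{-2p_R}\frac{4R^2}{(\rho b)^2}\le C\rho e^{-2p_R}.$$
If $\rho|b|<R/12$, then $|b|<1$, and the argument of $\Gamma$ on the left has modulus at least $R/6$. This gives the same bound.

Finally, $\varphi-\varphi_0$ is supported where $\rho\le x\le2\rho$ and $|y|\ge\rho>R/24$. By (3.6) it is at most $\rho^Ce^{-2p_R}|z|^{-2}$ there. This proves (3.8).

*Step 4: the network is almost annihilated.* We show that $\int G\psi\to0$.

In case (a), integration by parts gives the finite sum
$$\int G\psi=(-1)^{k+1}k!\sum_ia_i(\omega_i'')^{k+1}\check\varphi(t_i,\omega_i).$$
For $R\in\mathcal R$ put
$$\Psi_R=(\omega'')^{k+1}\big[\chi(D/R)-\chi(2D/R)\big]\check\varphi .$$
The brackets add up to $1$ for $r\le D\le4\rho$. So, by Step 1, $\sum_R\Psi_R$ equals $(\omega'')^{k+1}\check\varphi$ at every point $(t_i,\omega_i)$. Each $\Psi_R$ is supported in $R/2\le D\le2R$ and has the parity required in Lemma 3.4. The Landau–Kolmogorov interpolation inequality and (3.8) give
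$$\|\Psi_R\|_{C^{k+4}}\le C\|\Psi_R\|_{C^0}^{1/2}\|\Psi_R\|_{C^{2k+8}}^{1/2}\le\rho^Ce^{-p_R}.$$
On $B_{16R}$ the network coincides with the sum of its units with $t_i<16R$, and these include all the units at which $\Psi_R\neq0$. Lemma 3.4, with radius $2R$, yields
$$\Big|\int G\psi\Big|\le\sum_{R\in\mathcal R}(\rho N(16R))^{C_1}e^{-p_R},\tag{3.9}$$
where $C_1$ depends only on $k$. Take $B=C_1+1$. Since $\mathcal R$ has $O(\log\rho)$ elements, the sum tends to $0$.

In case (b), the $i$th unit contributes
$$-a_i\omega_i''\int b_ig'(b_is-t_i)\,\check\varphi(s,\omega_i)\,ds .$$
If $t_i<r$, then (3.5) shows that (3.8) applies with $R=r$ for all $s$. Suppose instead that $R\le t_i<2R$ with $R=2^qr$. On $|s|\ge R/2$ we use (3.8) if $R\in\mathcal R$, and $\check\varphi=0$ otherwise. On $|s|<R/2$ we have $|b_is-t_i|\ge R/2$, and we use the exponential decay of $g'$. Thus $|\int G\psi|$ is bounded by a sum of the form (3.9) plus
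$$\rho^C\sum_{q\ge0}N(2^{q+1}r)\exp(-c'2^{q}r),$$
where $c'>0$ depends only on $g$. This also tends to $0$, because $\log N(t)=o(t)$ and $\log\rho=o(r)$.

*Step 5: the target is not annihilated.* Put $\psi_0=\partial_y^{k+1}\varphi_0$ and $A=\lambda^{k+1}\rho\int\Gamma$. Since $\Gamma(u)\ge1-\sigma|u|$, we have $A\ge\lambda^k\rho$.

Bernstein's inequality states that $\|v'\|_{L^1}\le\tau\|v\|_{L^1}$ if $v$ has spectrum in $[-\tau,\tau]$. Together with (3.7) it gives
$$\|\psi_0\|_{L^1}\le(1+\sigma/\lambda)^{k+1}A\le e^{1/4}A.$$
Since $\int\Gamma(y)e^{2\mathrm i\lambda y}dy=0$, we also have $\left|\int\psi_0\cos\lambda y\,dz\right|=A/2$.

By Leibniz's rule,
$$|\Gamma^{(l)}(y)|\le\sigma^l\Big(\frac r{100|y|}\Big)^{2p_r-l}\qquad(|y|\ge r,\ l\le k+1).$$
As $p_r\ge\log r$, the integral of $|\psi|+|\psi_0|$ over $|y|\ge r$ is $o(\rho)$, hence $o(A)$. On the rest of the support, $\psi=\psi_0$ and $f_\lambda=\cos\lambda y$. Therefore
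$$\big(\tfrac12-o(1)\big)A\le\Big|\int(f_\lambda-G)\psi\Big|\le\tfrac13\big(e^{1/4}+o(1)\big)A .$$
This is impossible, since $e^{1/4}<\frac32$. $\square$

## 4. Approximation theorems

We begin with arbitrary targets and arbitrary error bounds.

**Theorem 4.1.** *Let $d\ge2$, $m\ge0$ and $g\in C^m(\mathbb R)$. The following statements are equivalent.*

(1) *The function $g$ is not identically zero and vanishes on arbitrarily long intervals.*

(2) *For every $f\in C^m(\mathbb R^d)$ and every positive continuous function $\varepsilon$ on $\mathbb R^d$, there is a locally finite network $G$ with activation function $g$ such that*
$$|\partial^\alpha f(x)-\partial^\alpha G(x)|<\varepsilon(x)\qquad(x\in\mathbb R^d,\ |\alpha|\le m).$$

**Proof.** Assume (1). For $j\ge0$ let $A_j=\{j\le|x|\le j+1\}$, and let $\varepsilon_j$ be the minimum of $\varepsilon$ on $B_{j+1}$. Choose a smooth $\chi_j$ equal to $1$ near $B_j$ and supported in the interior of $B_{j+1}$. Choose $C_j\ge1$ such that $\|\chi_ju\|_{m,A_j}\le C_j\|u\|_{m,A_j}$ for all $u$, and put $\eta_j=\varepsilon_j/(2C_j)$.

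We construct finite networks $G_j$ with $\|f-G_j\|_{m,A_j}<\eta_j$. Lemma 3.1 provides $G_0$. Given $G_j$, put $u_j=(1-\chi_j)(f-G_j)$. By the same lemma there is a finite network $H_j$, all of whose units vanish on $B_j$, with $\|u_j-H_j\|_{m,B_{j+2}}<\eta_{j+1}$. For $G_{j+1}=G_j+H_j$ we have
$$f-G_{j+1}=\chi_j(f-G_j)+(u_j-H_j).$$
The norm of this function is less than $\eta_{j+1}$ on $A_{j+1}$, and less than $C_j\eta_j+\eta_{j+1}\le\varepsilon_j$ on $A_j$. All later units vanish on $B_{j+1}$. Hence $G=G_0+\sum_jH_j$ satisfies (2).

Conversely, (2) clearly fails for $g=0$. Suppose that $g$ vanishes on no interval of length $2R$. Then no unit vanishes identically on $B_R$, so every locally finite network is finite. Such a network is $O(\max_{|t|\le2|x|}|g(t)|)$ as $|x|\to\infty$. A smooth function which grows fast enough is not within a bounded distance of any of them. $\square$

The next theorem is the main result. No bound on the coefficients is imposed in its third statement.

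**Theorem 4.2.** *Let $d\ge2$, let $0\le m<k$ be integers, and let $w$ be a gauge. For networks with activation function $t_+^k$, the following statements are equivalent.*

(1) *The gauge $w$ satisfies (1.2).*

(2) *For every $f\in U^m$ and $\varepsilon>0$, there is a locally finite network $G$ with $\|f-G\|_m<\varepsilon$ and $N_G(r)\le S_G(r)=O(e^{w(r)})$.*

(3) *For every $f\in C_b^\infty$ with $|f|\le1$, there is a network $G$ with $\|f-G\|_0\le\frac13$ and $N_G(r)=O(e^{w(r)})$.*

*The implied constants may depend on $G$.*

**Proof.** Assume (1). Let $K$ be a rapidly decreasing real function with integral $1$ and spectrum in $B_1$. By uniform continuity, the convolutions of $f$ with $\lambda^dK(\lambda\,\cdot)$ have at most linear growth, and they converge to $f$ in $\|\cdot\|_m$ as $\lambda\to\infty$. So we may suppose that $f$ has spectrum in $B_\lambda$.

Apply Proposition 3.3 to the spline $g_b$ of (2.2) with $b=1/(\lambda+1)$. Expand each unit into $k+1$ units of $t_+^k$. The thresholds move by at most $k/2$, and $w(r+k/2)\le w(r)+kw(1)/2$ for $r\ge1$. This proves (2).

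Obviously (2) implies (3).

Suppose that (1) fails, so that $L=\liminf_{r\to\infty}I(r,e^{w(r)})$ is finite. Choose $\lambda$ with $c_k\lambda>7L$. If $N_G(r)=O(e^{w(r)})$, we may take $N=Ce^{w}$ in Proposition 3.6. For large $r$ we have $(rN(r))^5\le e^{6w(r)}$. So, by Lemma 2.3,
$$J(r)\le I(r,e^{6w(r)})+o(1)\le7I(r,e^{w(r)})+o(1).$$
Hence $\liminf J(r)<c_k\lambda$, and $\|f_\lambda-G\|_0>\frac13$. Since $\lambda$ does not depend on $G$, (3) fails. $\square$

For sigmoid functions the criterion is the same.

**Theorem 4.3.** *Let $d\geq 2$ and let $w$ be a gauge. Let $g$ be a regular sigmoid function of order $m$ whose $\kappa$ has no real zero, for instance the logistic function. For networks with the unscaled activation function $g$, the following statements are equivalent.*

(1) *The gauge $w$ satisfies (1.2).*

(2) *For every $f\in U^m$ and $\varepsilon>0$, there is a network $G$ with $\|f-G\|_m<\varepsilon$ and $S_G(r)=O(e^{w(r)})$.*

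(3) *For every $f\in C_b^\infty$ with $|f|\le1$, there is a network $G$ with $\|f-G\|_0\le\frac13$ and $S_G(r)=O(e^{w(r)})$.*

**Proof.** After the reduction to bounded spectrum made above, (1) implies (2) by Proposition 3.3. Clearly (2) implies (3). If (1) fails, then $w(r)=o(r)$ by Lemma 2.3. The last part of the preceding proof then applies, with case (b) of Proposition 3.6. $\square$

When the logarithmic integral converges, no regularity of the growth is needed. Moreover, one target serves for all piecewise polynomial units, even if they are scaled or differ from one another.

**Theorem 4.4.** *Let $d\ge2$, and let $f_1\in C_b^\infty$ be the function of Definition 3.5 with $\lambda=1$. Let $k\ge1$ and $G(x)=\sum_ig_i(\omega_i\cdot x)$, where $|\omega_i|=1$. Suppose that each $g_i$ is a continuous piecewise polynomial of degree at most $k$, with at most $k$ knots, which vanishes on $(-\infty,t_i]$. If $N(r)=2+\#\{i;\ t_i<r\}$ satisfies*
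$$\int_1^\infty\frac{\log N(r)}{r^2}\,dr<\infty,\tag{4.1}$$
*then $\|f_1-G\|_0\ge\frac13$.*

**Proof.** Each $g_i$ is a combination of at most $k^2$ functions $(t-s)_+^j$ with $s\ge t_i$ and $1\le j\le k$. The polynomials $(t-l)^k$, $l=0,\dots,k$, span the polynomials of degree at most $k$. Hence some combination $v_j$ of the functions $(t-l)_+^k$ equals $t_+^j$ outside $[0,k]$. As $\delta\to0+$, $\delta^jv_j(t/\delta)\to t_+^j$ uniformly on $\mathbb R$.

Make these replacements in $G$, with errors of arbitrarily small sum. If $\|f_1-G\|_0<\frac13$, we obtain a network with activation function $t_+^k$ which is within $\frac13$ of $f_1$ and has counting function at most $k^2(k+1)N$. By (4.1) the corresponding $J(r)$ tends to $0$. This contradicts Proposition 3.6. $\square$

**Corollary 4.5.** *Let $d\ge2$ and $g(t)=t_+$. Every uniformly continuous function on $\mathbb R^d$ is a uniform limit of locally finite networks with $N_G(r)=O(\exp(r/\log r))$. The function $f_1$ is at distance at least $\frac13$ from every network for which $N_G(r)=O(\exp(r/\log^{1+\delta}r))$ with some $\delta>0$.*

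**Proof.** Combine Example 2.4 with Theorems 4.2 and 4.4. $\square$

## 5. Discussion

The almost exponential growth is caused by having only one hidden layer, as the following standard construction shows. Let $f$ be bounded and uniformly continuous. Take a partition of unity $\{T_n\}_{n\in\mathbb Z}$ on the line by trapezoids with mesh $h$ and transition intervals shorter than $h/M$. For $n\in\mathbb Z^d$, the second-layer unit
$$\Big(\sum_{j=1}^dT_{n_j}(x^{(j)})-d+1\Big)_+$$
is at most $\prod_jT_{n_j}(x^{(j)})$, with equality unless some coordinate lies in a transition interval. Multiply these units by the values of $f$ at the centres of their cells and add. Then average over the $M$ diagonal shifts of the grid by multiples of $h/M$. Each point is exceptional for at most $d$ shifts, so the error is uniformly small for small $h$ and large $M$.

The trapezoids are built from constants and units $(\pm x^{(j)}-t)_+$ with $t\ge0$. So only $O(r)$ units of the first layer and $O(r^d)$ units of the second are active on $B_r$. Corollary 4.5 thus separates one hidden layer from two, in the locally finite model, already in the plane. The separation of Eldan and Shamir [5] is of another kind, since it concerns growing dimension and a mean square error. It shares with our proof the use of the fact that a plane wave has its spectrum on a line.

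Besides [13], the closest earlier results belong to integral geometry. Hertle [9] proved that every smooth function on $\mathbb R^d$ is the dual Radon transform of a smooth function, and hence an integral of plane waves. Proposition 3.2 supplies such an integral with a bound on the growth of the density, for targets with bounded spectrum and at most linear growth. Theorem 4.1 rests on uniqueness in the exterior problem of tomography [3,8]. The lower bound reflects the instability of that problem: stripes that point at the origin are hard to produce from hyperplanes that stay away from it. The integral in (4.1) is the classical one of quasi-analyticity [14]. In (1.2) it is cut off at $e^{w(r)}$, because patches at a distance polynomial in $N_G(r)$ already outnumber the units active on $B_r$.

The lower bounds do not apply to every target. Functions vanishing at infinity, for instance, need only finitely many units [13,18]. They do apply to most targets in the sense of category. The networks of $t_+^k$ satisfying (4.1) form a linear space. By Theorem 4.4, the bounded uniformly continuous functions which they approximate form a proper closed subspace, and hence a nowhere dense set.

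Three limitations should be noted. The equivalences in Theorems 4.2 and 4.3 are proved for gauges, not for arbitrary growth functions. For sigmoid functions we count the sizes of the coefficients, and we do not know whether the number of logistic units alone must grow as fast. Finally, Theorem 4.1 gives no bound on the number of units, and the growth required by a prescribed error $\varepsilon(x)$ tending to zero remains to be determined.
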